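\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Mb}{\overline{\mathcal M}}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\LL}{\mathcal L}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\dd}{\,\mathrm d}
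\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{When does penalised flow matching collapse?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed flow matching adds the mean squared constraint residual of the generated samples to the training loss. We describe the distributions that this objective produces in nonparametric velocity-field classes. The main tool is an exact cost for diverting samples. A field can send a fraction $q$ of them to any location at a loss of $\tau\log(1/(1-q))$, where $\tau$ is explicit and vanishes for the deterministic sampler. As a consequence, above an explicit penalty weight $\lambda_c$, part of the generated mass condenses, and the objective is indifferent to where on the constraint set this mass lies. For the diffusion sampler with likelihood weighting the threshold is sharp, and the condensed mass is $1-\lambda_c/\lambda$. For an affine constraint of codimension $k$, this threshold is finite exactly when $k\ge3$. Below it, the penalty always lowers the squared $2$-Wasserstein risk, but removes at most a fraction $2/k$ of the error normal to the constraint. Finally, in Gaussian mixture classes of growing resolution, the exact minimisers put the condensed mass where the Jacobian of the residual is smallest, whatever the data. This mode collapse also occurs with the deterministic sampler.
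\end{abstract}

\section{Introduction}\label{sec:intro}

Generative models for scientific data are often trained with a penalty on violations of a known constraint \citep{bastek2025,baldan2026}. The simplest penalty evaluates the residual at a one-step prediction of the sample. This prediction is a conditional mean, and it need not satisfy a nonlinear constraint even when the model is perfect. A common remedy is to run the sampler during training and to penalise the point at which it ends \citep{baldan2026}.

\citet{kunkel2026} formalised this end-point penalty for flow matching \citep{lipman2023} and asked when it improves the generated distribution. They gave geometric criteria for improvement and solved the problem for an affine velocity-field class. They also treated a fixed feature class, with the one-step prediction in place of the end point. Both classes allow only a few ways of lowering the residual. A neural network has many more. It can move every sample slightly towards the constraint set, which is the intended effect. It can also leave some samples unchanged and replace the others by admissible points that have nothing to do with the data. We ask: \emph{which of these does the penalised objective prefer?}

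\paragraph{Problem formulation.}
Let $Y_1,\dots,Y_n$ be independent observations from a distribution $\nu$ on $\R^d$, $d\ge3$. Let $R$ be a residual map, and put $r=\|R\|^2$ and $\M=\{r=0\}$. We study the objective
\begin{equation}\label{eq:objective}
F(u)+\lambda J(u),\qquad u\in\V,\quad\lambda\ge0 .
\end{equation}
Here $F$ is the empirical flow matching loss and $J(u)$ is the mean of $r$ at the end point of the sampler driven by $u$. The sampler may be deterministic or stochastic, and it may be started from noise or from training states. We write $P^u$ for the generated distribution. For $\lambda=0$ the optimal field generates a Gaussian smoothing $\mu$ of the empirical measure. We want to know the limits of $P^u$ along minimising sequences when $\lambda>0$ and $\V$ is large, for instance the class of all ReLU networks. Following \citet{kunkel2026}, we judge these limits by their squared $2$-Wasserstein distance to $\nu$.

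\paragraph{Our contributions.}
Our bounds depend on the sampler and on the time weighting through one number $\tau\ge0$, which we call the temperature. The critical weight is
\[
\lambda_c=\tau\int\frac{\dd\mu}{\|R\|^2}.
\]
\begin{enumerate}
\item \textbf{The cost of diverting samples.} A field can keep a sample at $x$ with probability $g(x)$ and send it to a prescribed location otherwise. This raises the loss by at most $\tau\int\log(1/g)\dd\mu$, whatever the location (Theorem~\ref{thm:divert}). An entropy bound shows that this cost is optimal. For the deterministic sampler the cost is zero, and every distribution on $\M$ is the limit of a minimising sequence (Proposition~\ref{prop:zero}).
\item \textbf{Condensation.} At positive temperature, all unpenalised minimising sequences generate $\mu$ in the limit. For $\lambda>\lambda_c$, every limit contains a condensate, which can be moved to any distribution on $\M$ at no cost. Up to an explicit error, the condensate has mass $1-\lambda_c/\lambda$ and the rest of the law is $\tau(\lambda r)^{-1}\mu$ (Theorem~\ref{thm:main}). This requires no smoothness of $R$ or $\M$.
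\item \textbf{A sharp threshold and the gain below it.} For the diffusion sampler with likelihood weighting, and the penalty on generated samples, the error is zero. The limit is unique for $\lambda\le\lambda_c$ (Theorem~\ref{thm:exact}). For an affine constraint of codimension $k$, every such $\lambda>0$ improves the risk. The improvement is at most the noise variance of two of the $k$ normal directions (Corollary~\ref{cor:affine}).
\item \textbf{Collapse of exact minimisers.} We extend the affine class of \citet{kunkel2026} to Gaussian mixtures. With the same weighting and penalty, the minimiser is then unique for every sampler, including the deterministic one. As the resolution grows, the condensate settles where $\|\nabla R\|_{\mathrm{HS}}$ is smallest on $\M$. If $r$ is coercive and there is one such point, the limit law returns that point with probability $1-\lambda_c/\lambda$ (Theorem~\ref{thm:collapse}).
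\end{enumerate}

\paragraph{Related literature.}
A conflict between small residuals and distributional accuracy is documented by \citet{baldan2026}. \citet{bien2026} trace it to a preference for states with a small residual Jacobian. They compare two one-step predictions under a fixed perturbation and observe the preference in experiments. Theorem~\ref{thm:collapse} identifies the same quantity in the law generated by a global minimiser, with an exact end point and a vanishing perturbation. We know of no earlier description of the laws generated by \eqref{eq:objective} in nonparametric classes for general samplers. For physics-informed neural networks, \citet{doumeche2025} show that minimising sequences can be inconsistent. There the cause is a finite set of sample and collocation points, whereas our residual is averaged exactly.

Three known ideas enter our proofs. The first is that the loss bounds a Kullback--Leibler divergence for stochastic samplers, with equality for marginal fields under likelihood weighting \citep{song2021,albergo2023}. The second is the solution of the static problem $\min_Q\{\KL(\mu\|Q)+\int\xi\dd Q\}$, including its singular part. It is familiar from bandit theory \citep{honda2010} and from reinforcement learning with forward KL regularisation \citep{gxchen2025,zhao2026}. Measures of the same form describe condensation in the model of \citet{kingman1978}, which explains our terminology. \citet{ye2025} combine these two ideas for diffusion models with a transformed reward, and obtain an exponential tilt without a singular part. Theorem~\ref{thm:exact} rests on the same combination. For other samplers, weights and starting times, the objective does not reduce to the static problem, and Theorem~\ref{thm:divert} supplies the missing upper bound.

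The third idea is that flows can move mass with arbitrarily small $L^2$ energy. It is due to \citet{michor2005}, and the deterministic case of Proposition~\ref{prop:zero} is a version of it. Theorem~\ref{thm:divert} determines what such a move costs in the presence of noise. \citet{zhou2026} shows that a small loss does not control the moments of Euler samplers. That failure is carried by events of vanishing probability, while condensation affects a fixed fraction of the samples. Finally, control formulations measure the change of the field along the model's own trajectories \citep{domingo2025,gao2026}. They are different objectives, and our results do not apply to them.

\paragraph{Outline.}
Section~\ref{sec:setup} defines the samplers, the objective and its limit laws. Section~\ref{sec:cost} determines the cost of diverting samples. Sections~\ref{sec:rich} and~\ref{sec:mixture} treat rich classes and Gaussian mixture classes. Section~\ref{sec:discussion} discusses limitations. The appendix contains the proofs.

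\paragraph{Notation.}
For a measure $\rho$ we write $\rho(\varphi)=\int\varphi\dd\rho$, and $g\rho$ is the measure with density $g$ with respect to $\rho$. We set $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The Euclidean norm is $|\cdot|$, and $B(x,a)$ is a closed ball. The vector $Z$ is standard Gaussian in $\R^d$, and $N_\vs$ denotes both the law of $\vs Z$ and its density. The Jacobian of $R$ is $\nabla R$, and $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. Convergence of measures is weak convergence.

\section{Penalised flow matching with deterministic and stochastic samplers}\label{sec:setup}

Unless a risk is mentioned, our statements hold for arbitrary fixed points $Y_1,\dots,Y_n\in\R^d$.

\paragraph{Unpenalised empirical flow matching.}
Fix the final noise level $\sigma=\sigma_{\min}\in(0,1)$ and put $\sigma_t=1-(1-\sigma)t$. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of $Z$. Write $\mu_t$ for the law of $tY_I+\sigma_tZ$ and $p_t$ for its density, and abbreviate $\mu=\mu_1$ and $p=p_1$. The field
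\[
v_t(x)=\E[Y_I+\sigma_t'Z\mid tY_I+\sigma_tZ=x]
\]
satisfies
\begin{equation}\label{eq:score}
\partial_tp_t+\dv(p_tv_t)=0,\qquad \sigma_t\nabla\log p_t(x)=tv_t(x)-x .
\end{equation}
Let $\U$ be the set of Borel fields $u:[0,1]\times\R^d\to\R^d$ with $\sup_t(|u_t(0)|+\Lip(u_t))<\infty$. It contains $v$. Given a continuous probability density $w$ on $[0,1]$, the flow matching loss is, up to an additive constant,
\[
F(u)=\int_0^1w(t)\,\mu_t(|u_t-v_t|^2)\dd t .
\]

\paragraph{Samplers.}
Let $\eps:(0,1]\to[0,\infty)$ be continuous, with $t\eps_t$ bounded. By \eqref{eq:score}, a field $u$ determines the score estimate $(tu_t(x)-x)/\sigma_t$. Adding $\eps_t$ times this estimate to $u$ gives the sampler
\begin{equation}\label{eq:sde}
\mathrm dX_t=b_t^u(X_t)\dd t+\sqrt{2\eps_t}\dd W_t,\qquad
b^u_t(x)=c_tu_t(x)-\frac{\eps_t}{\sigma_t}x,\qquad c_t=1+\frac{t\eps_t}{\sigma_t}.
\end{equation}
The choice $\eps=0$ is the \emph{deterministic sampler}. The choice $\eps_t=\sigma_t/t$ reverses the noising process, and we call it the \emph{diffusion sampler}. The singularity at $t=0$ is harmless; see Lemma~\ref{lem:basic}.

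For $s\in[0,1)$, let $Q_s^u$ be the law of $X_1$ when $X_s\sim\mu_s$. The generated distribution is $P^u=Q_0^u$. We have $Q_s^v=\mu$ for all $s$.

\begin{assumption}\label{ass:schedule}
Either $\eps_1>0$, or $\eps$ vanishes near $t=1$. The function
\[
\tau_t=4\eps_tw(t)/c_t^2,\qquad t\in(0,1],
\]
is smallest at $t=1$. We call $\tau=\tau_1$ the \emph{temperature}.
\end{assumption}

The assumption holds with $\tau=0$ for the deterministic sampler. It also holds with $\tau=0$ if $\eps_1>0$ and $w(1)=0$, as for logit-normal weights \citep{esser2024}. It holds with $\tau>0$ for uniform weights when $\eps_t$ is a positive multiple of $1$, $\sigma_t$ or $\sigma_t/t$. Finally, for the diffusion sampler with the \emph{likelihood weighting}
\begin{equation}\label{eq:likelihood}
w(t)=\tau_*\frac{t}{\sigma_t},\qquad \tau_*=\Big(\int_0^1\frac{t}{\sigma_t}\dd t\Big)^{-1},
\end{equation}
we have $\tau_t=\tau_*$ for all $t$.

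\paragraph{Training objective and limit laws.}
The following assumption is in force throughout. It does not ask the observations to satisfy the constraint.

\begin{assumption}\label{ass:residual}
The residual $R$ is a continuous map of at most polynomial growth from $\R^d$ to a Euclidean space. Its zero set $\M$ is neither empty nor all of $\R^d$.
\end{assumption}

Fix a probability measure $\pi$ on $[0,1)$ for the starting time, and put
\[
Q^u=\int Q_s^u\dd\pi(s),\qquad J(u)=Q^u(r).
\]
For $\pi=\delta_0$, the penalty is the mean squared residual of generated samples, as in equation~(1) of \citet{kunkel2026}. For $\mathrm d\pi=w\dd t$ and $\eps=0$, it is their penalty $J_n$.

\begin{definition}\label{def:rich}
A class $\V\subset\U$ is \emph{rich} if for every $u\in\U$ there are $u^j\in\V$ and $C<\infty$ such that $|u^j_t(x)|\le C(1+|x|)$ and $\int_0^1\sup_{|x|\le L}|u_t^j(x)-u_t(x)|\dd t\to0$ for every $L$.
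\end{definition}

The infimum over a rich class need not be attained, so we work with minimising sequences. An example is a sequence of minimisers, exact or accurate to $1/j$, over networks of size at most $j$. Such a sequence may send mass to infinity. We therefore use the one-point compactification $\R^d\cup\{\infty\}$, and set $r(\infty)=0$ and $\Mb=\M\cup\{\infty\}$.

\begin{definition}\label{def:limit}
A probability measure $P$ on $\R^d\cup\{\infty\}$ is a \emph{limit law} if $P^{u^j}\to P$ for some minimising sequence $(u^j)$ of \eqref{eq:objective}.
\end{definition}

\begin{proposition}\label{prop:rich}
The smooth compactly supported fields form a rich class, and so do the ReLU networks with input $(t,x)$. All rich classes have the same infimum in \eqref{eq:objective} and the same limit laws.
\end{proposition}

We write $\LL_\lambda$ for this common set of limit laws. It is nonempty and compact.

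\section{The cost of diverting samples}\label{sec:cost}

In this section and the next we grant Assumption~\ref{ass:schedule}. We first record how far the loss restricts the generated distribution.

\begin{proposition}\label{prop:entropy}
If $\tau>0$, then every $u\in\U$ satisfies
\[
F(u)\ge\tau\big(\KL(\mu\|Q^u)+\KL(Q^u\|P^u)\big).
\]
\end{proposition}

Taking $\pi=\delta_0$ gives the familiar bound $F(u)\ge\tau\KL(\mu\|P^u)$. In particular $\LL_0=\{\mu\}$ when $\tau>0$. Any indeterminacy at positive temperature is therefore caused by the penalty.

The divergence $\KL(\mu\|P)$ does not depend on the position of the singular part of $P$. The next theorem shows that, in the limit, neither does the loss.

\begin{theorem}\label{thm:divert}
Suppose $\eps_1>0$ and let $u\in\U$. Let $g:\R^d\to(0,1]$ be continuous with $\mu(\log g)>-\infty$, and let $\kappa$ be a compactly supported probability measure. For a probability measure $Q$, put
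\[
KQ=gQ+Q(1-g)\,\kappa .
\]
Then there are $u^j\in\U$ such that
\[
P^{u^j}\to KP^u,\qquad J(u^j)\to(KQ^u)(r),\qquad
\limsup_jF(u^j)\le F(u)+\tau\,\mu(-\log g).
\]
\end{theorem}

The fields $u^j$ differ from $u$ only shortly before $t=1$. They first collect the samples to be diverted in many small balls, and then move these balls to their destinations. The second stage is almost free, because the loss is averaged over training states, and these rarely lie in the balls.

If $\kappa$ is singular with respect to $\mu$, then $\KL(\mu\|K\mu)=\mu(-\log g)$. By Proposition~\ref{prop:entropy} and lower semicontinuity, the least loss at which $K\mu$ can be approached is therefore exactly $\tau\mu(-\log g)$.

This already suggests what a minimiser will do. Suppose that the data lie on an affine constraint set of codimension $k$, and that the mean of $r$ is to be halved. Shrinking the normal component of every sample by $1/\sqrt2$ costs at least $\tau k(1-\log2)/2$. Sending half of the samples to one point of $\M$ costs $\tau\log2$, whatever $k$ is.

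At temperature zero, all samples can be diverted for free.

\begin{proposition}\label{prop:zero}
Suppose $\tau=0$. For every compactly supported probability measure $\kappa$ there are $u^j\in\U$ with $F(u^j)\to0$, $P^{u^j}\to\kappa$ and $J(u^j)\to\kappa(r)$. Consequently, the infimum of \eqref{eq:objective} over a rich class is zero, and $\LL_\lambda$ contains every probability measure on $\M$.
\end{proposition}

This covers the objective of \citet{kunkel2026} with Gaussian noise in $\R^d$. Without a penalty the infimum is attained by $v$, so there is no need to use such sequences. If $\lambda>0$ and $w>0$ almost everywhere, it is not attained, because $F(u)=0$ implies $J(u)=\mu(r)>0$.

\section{Penalised flow matching under rich hypothesis classes}\label{sec:rich}

We now assume $\tau>0$. The candidate limit laws are the following.

\begin{definition}\label{def:candidates}
Put $\xi=\lambda r/\tau$ and $\lambda_c=\tau\mu(1/r)\in(0,\infty]$. If $\lambda<\lambda_c$, let $\alpha\in(0,1]$ be the unique solution of $\mu(1/(\alpha+\xi))=1$. If $\lambda\ge\lambda_c$, let $\alpha=0$. Define
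\[
h_\lambda=\frac1{\alpha+\xi},\qquad q_\lambda=1-\mu(h_\lambda),\qquad
\Sol_\lambda=\{h_\lambda\mu+q_\lambda\kappa:\ \kappa\text{ a probability measure on }\Mb\}.
\]
\end{definition}

Thus $q_\lambda=0$ for $\lambda\le\lambda_c$, and $q_\lambda=1-\lambda_c/\lambda$ for $\lambda>\lambda_c$. If $\lambda_c<\infty$, then $\M$ is a Lebesgue null set. In this case we call the restriction of a limit law to $\Mb$ its \emph{condensate}.

\subsection{Arbitrary samplers}

Two quantities control the distance between $\LL_\lambda$ and $\Sol_\lambda$:
\[
e_\lambda=\mu\big((h_\lambda-1)_+\big),\qquad \vartheta=\mu(r)\,\mu(1/r)-1 .
\]
The first is at most $\min\{1,\lambda_c/\lambda\}$. The second does not depend on $\lambda$ and measures the relative spread of $r$ under $\mu$.

\begin{theorem}\label{thm:main}
Let $\tau>0$ and $\lambda>0$, let $\pi$ be arbitrary, and let $P\in\LL_\lambda$.
\begin{enumerate}
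\item[(a)] There is a probability measure $\kappa$ on $\Mb$ such that
\[
\TV(P,\,h_\lambda\mu+q_\lambda\kappa)\le3\sqrt{e_\lambda\wedge\vartheta},\qquad
\TV\big(P,\,(1-q_\lambda)\mu+q_\lambda\kappa\big)\le3\sqrt\vartheta .
\]
\item[(b)] If $\lambda>\lambda_c$, then $P(\Mb)>0$. If moreover $\pi=\delta_0$, then $P(\Mb)\ge1-\lambda_c/\lambda$.
\item[(c)] If $\lambda_c<\infty$, then for every probability measure $\kappa'$ on $\M$,
\[
P|_{\R^d\setminus\M}+P(\Mb)\,\kappa'\in\LL_\lambda .
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) apply to every minimising sequence. Part (c) says that the objective carries no information about the position of the condensate. It may be spread like the data, sit at one observation, or lie on a part of $\M$ far from all observations.

\begin{proposition}\label{prop:threshold}
\begin{enumerate}
\item[(i)] Let $R(x)=A(x-x_0)$ with $A$ of rank $k$, and let all $Y_i\in\M$. Then $\lambda_c=\tau\sigma^{-2}\E\|AZ\|^{-2}$, which is finite if and only if $k\ge3$. If the stable rank $k_{\mathrm s}=\|A\|_{\mathrm{HS}}^2/\|A\|_{\mathrm{op}}^2$ exceeds $2$, then $\vartheta\le2/(k_{\mathrm s}-2)$.
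\item[(ii)] Let $R$ be $C^1$, with $\operatorname{rank}\nabla R\ge3$ on $\M$ and $\liminf_{|x|\to\infty}r(x)>0$. Then $\lambda_c/\tau$ is bounded by a constant that depends only on $R$ and $\sigma$.
\end{enumerate}
\end{proposition}

Consider an affine residual of large stable rank, such as a finely discretised linear differential operator. By Theorem~\ref{thm:main}(a), every limit law is within $O(k_{\mathrm s}^{-1/2})$ of a mixture $(1-q_\lambda)\mu+q_\lambda\kappa$. This is uniform in $n$, $\lambda$ and the sampler. Up to this error, the penalty has no effect below $\lambda_c$. Above $\lambda_c$ it acts only by moving mass into the condensate.

\subsection{Exactly solvable samplers}

Theorem~\ref{thm:main}(b) shows that no sampler of temperature $\tau$ avoids condensation beyond $\lambda_c$. The diffusion sampler with likelihood weighting avoids it up to exactly this weight.

\begin{theorem}\label{thm:exact}
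Use the diffusion sampler, the weighting \eqref{eq:likelihood} and $\pi=\delta_0$. Then $\LL_\lambda\subset\Sol_\lambda$, and $\LL_\lambda$ contains every element of $\Sol_\lambda$ that has no mass at $\infty$. In particular, $\LL_\lambda=\{h_\lambda\mu\}$ for $\lambda\le\lambda_c$. For $\lambda>\lambda_c$, the limit laws on $\R^d$ are exactly
\[
\frac{\tau}{\lambda\|R\|^2}\,\mu+\Big(1-\frac{\lambda_c}{\lambda}\Big)\kappa,\qquad \kappa\text{ a probability measure on }\M .
\]
\end{theorem}

Above the threshold, the mean squared residual is $\tau/\lambda$ and keeps falling as $\lambda$ grows. The conditional law of the samples outside the condensate no longer changes. Every further reduction of the residual comes from enlarging the condensate.

For $\lambda\le\lambda_c$ we can define the risk $\Risk_n(\lambda)=\E W_2^2(h_\lambda\mu,\nu)$, where the expectation is over the observations.

\begin{corollary}\label{cor:affine}
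In the setting of Theorem~\ref{thm:exact}, let $R(x)=A(x-x_0)$ with $A$ of rank $k$. Let $\nu$ have a finite second moment and $\nu(\M)=1$. Then, for every $n$ and every $0<\lambda\le\lambda_c$,
\[
0<\Risk_n(0)-\Risk_n(\lambda)\le2\sigma^2 .
\]
The upper bound is attained if and only if $\lambda=\lambda_c<\infty$.
\end{corollary}

Without a penalty, the mean squared distance of generated samples from $\M$ is $k\sigma^2$. For $k\ge3$, the penalty thus removes exactly the fraction $2/k$ of this error before condensation begins, whatever the singular values of $A$.

Theorem~\ref{thm:exact} also covers constraints that the data violate, a case raised by \citet{kunkel2026}. Suppose $\M$ has positive volume. Then $\lambda_c=\infty$ and $\alpha\ge\mu(\M)$. Hence $h_\lambda$ is uniformly bounded, is constant on $\M$, and tends to zero elsewhere as $\lambda\to\infty$. The limit law therefore tends to the conditional law $\mu(\cdot\mid\M)$ in total variation.

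Nearly deterministic samplers can be solved as well. They condense earlier, so the error terms in Theorem~\ref{thm:main}(a) cannot be omitted.

\begin{proposition}\label{prop:small}
Let $w=1$, let $\eps_t=\eps$ be constant, let $\pi$ be arbitrary, and take $\lambda=\ell\tau$ with $\ell>0$ fixed. For each $\eps>0$ choose a limit law $P_\eps$. Every limit point of $P_\eps$ as $\eps\downarrow0$ is the sum of $\min\{1,1/(\ell r)\}\,\mu$ and a measure on $\Mb$.
\end{proposition}

\section{Penalised flow matching under Gaussian mixture classes}\label{sec:mixture}

One might hope that exact minimisers in a regular class place the condensate where the data are. We show that they need not. For $\vs\in(0,1)$ put $\vs_t^2=\sigma_t^2+t^2(\vs^2-\sigma^2)$, so that $\vs_t>0$, $\vs_0=1$ and $\vs_1=\vs$. For a probability measure $\rho$ on $B(0,1/\vs)$ and $\Theta\sim\rho$ independent of $Z$, define
\[
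u^\rho_t(x)=\E[\Theta+\vs_t'Z\mid t\Theta+\vs_tZ=x].
\]
Let $\V_\vs$ be the class of these fields. For $\vs=\sigma$ and $\rho$ a point mass, they are the affine fields of \citet[Assumption~4.1]{kunkel2026}.

In this section we use the weighting \eqref{eq:likelihood} and $\pi=\delta_0$, and we read Definition~\ref{def:candidates} with $\tau=\tau_*$. The sampler is arbitrary and Assumption~\ref{ass:schedule} is not needed.

\begin{proposition}\label{prop:mixture}
We have $\V_\vs\subset\U$. For every sampler, $P^{u^\rho}=\rho*N_\vs$ and $F(u^\rho)=\tau_*\KL(\mu\|P^{u^\rho})$. The objective \eqref{eq:objective} has a unique minimiser $\widehat u_\vs$ in $\V_\vs$.
\end{proposition}

\begin{theorem}\label{thm:collapse}
Let $R$ be $C^2$ and put $\M_*=\argmin_{y\in\M}\|\nabla R(y)\|_{\mathrm{HS}}$. Every limit point of $P^{\widehat u_\vs}$ as $\vs\downarrow0$ has the form $h_\lambda\mu+q_\lambda\kappa$, with $\kappa$ a probability measure on $\M_*\cup\{\infty\}$. If $\liminf_{|x|\to\infty}r(x)>0$ and $\M_*=\{y_*\}$, then for every $\lambda>\lambda_c$,
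\[
P^{\widehat u_\vs}\longrightarrow\frac{\tau_*}{\lambda\|R\|^2}\,\mu+\Big(1-\frac{\lambda_c}{\lambda}\Big)\delta_{y_*}.
\]
\end{theorem}

The point $y_*$ does not depend on the observations. Its advantage over other points of $\M$ is only of order $\vs^2$, and $\lambda$ is held fixed. This is enough to attract the whole condensate, because the loss offers still less resistance to moving it.

\begin{corollary}\label{cor:risk}
Let $R$ be $C^2$ and satisfy the conditions of Proposition~\ref{prop:threshold}(ii), let $\M_*$ be a single point, and let $\nu$ have no atoms. There are $\bar\lambda<\infty$, depending only on $R$ and $\sigma$, and $c>0$, depending only on $\nu$, such that
\[
\liminf_{\vs\downarrow0}\E W_2^2(P^{\widehat u_\vs},\nu)\ge c\qquad\text{for all $n$ and all }\lambda\ge\bar\lambda .
\]
\end{corollary}

By contrast, if $\nu$ has a finite second moment, the risk of the unpenalised law $\mu$ tends to zero as $n\to\infty$ and $\sigma\to0$. An example covered by the corollary is the torus in $\R^{2k}$, $k\ge3$, with residual $R_l(a,b)=(1+(a_l-1)^2)(a_l^2+b_l^2-1)$ for $l=1,\dots,k$. For any data on this torus, the condensate sits at $a=(1,\dots,1)$, $b=0$.

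\section{Discussion and limitations}\label{sec:discussion}

The loss in \eqref{eq:objective} is evaluated on training states, while the penalty is evaluated along the model's own trajectories. A flexible field can separate the two at a cost that does not depend on the dimension or on the distance travelled. An exact end-point penalty therefore removes the bias of one-step predictions but creates a different failure. For stochastic samplers, $\lambda_c$ marks a weight beyond which this failure is certain in the limit. It can be computed before training, since it involves only $\tau$ and the mean of $\|R\|^{-2}$ over noisy observations.

Several questions remain open.
\begin{itemize}
\item Our results concern global minimisation, with the capacity tending to infinity at fixed $n$ and $\sigma$. They do not say how large a network must be before it condenses, or whether gradient descent finds such fields.
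\item We work in continuous time. The one-step penalty is a different objective, and a fixed small number of steps limits the constructions in Section~\ref{sec:cost}. Bounds on the Lipschitz constant limit them too. It would be useful to know the weakest regularisation that prevents condensation.
\item For a general sampler, condensation may begin below $\lambda_c$. We have not determined the exact onset. We have located the condensate only for Gaussian mixture classes.
\item Our proofs use $3\le d<\infty$. The constants in Theorem~\ref{thm:main} do not depend on $d$, which suggests an extension to the Hilbert-space setting of \citet{kunkel2026}.
\end{itemize}

\appendix

\section{Proofs}

We use without comment that $\KL$ is jointly convex, is jointly lower semicontinuous and decreases under Markov kernels. Since $r\ge0$ and $r(\infty)=0$, the map $Q\mapsto Q(r)$ is lower semicontinuous for measures on the compactification. Constants $C$ may change from line to line.

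\subsection{Proofs of Section~\ref{sec:setup}}

Put $E_{s,t}=\exp(-\int_s^t\eps_{t'}/\sigma_{t'}\dd t')\in[0,1]$. We interpret \eqref{eq:sde}, started at time $s$, as
\begin{equation}\label{eq:mild}
X_t=E_{s,t}X_s+\int_s^tE_{t',t}\,c_{t'}u_{t'}(X_{t'})\dd t'+\int_s^tE_{t',t}\sqrt{2\eps_{t'}}\dd W_{t'} .
\end{equation}
The two equations are equivalent for $s>0$, and \eqref{eq:mild} also makes sense for $s=0$.

\begin{lemma}\label{lem:basic}
Let $u\in\U$.
\begin{enumerate}
\item[(i)] For $X_s\sim\mu_s$, equation \eqref{eq:mild} has a unique solution that is bounded in $L^2$. Each moment of $X_t$ is bounded uniformly in $s$ and $t$. The bound depends on $u$ only through $\sup_{t,x}|u_t(x)|/(1+|x|)$.
\item[(ii)] If $W_2(m_s,\mu_0)\to0$ as $s\downarrow0$, then the law of $X_1$ for $X_s\sim m_s$ tends to $P^u$.
\item[(iii)] Let $(m_t)$ be a $W_2$-continuous curve of smooth positive densities with $m_0=p_0$. If the pair $(m,u)$ satisfies \eqref{eq:score} and $X_s\sim m_s$, then $X_t\sim m_t$ for $t\ge s$.
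\end{enumerate}
\end{lemma}

\begin{proof}
The last term in \eqref{eq:mild} is centred Gaussian. Its coordinates are independent, with variance $\int_s^t\sigma_{t'}\,\partial_{t'}(E_{t',t}^2)\dd t'$. This variance lies between $\sigma_t(1-E_{s,t}^2)$ and $1-E_{s,t}^2$. Since $c$ is bounded, Picard iteration and Gr\"onwall's inequality give (i).

Start the sampler at time $0$. Up to $O(s)$ in $L^2$, the state $X_s$ is then centred isotropic Gaussian with variance in $[\sigma_s,1]$. Hence $W_2(\Law(X_s),m_s)\to0$. Driving both samplers by the same Brownian motion after time $s$ and using Gr\"onwall's inequality gives (ii). The same argument applies at any fixed positive time in place of $1$.

In (iii) we have $b^u=u+\eps\nabla\log m$, so $m$ solves the Fokker--Planck equation of \eqref{eq:sde}. The solution is unique for Lipschitz drifts, which gives the claim for $s>0$. The case $s=0$ follows by the limit in (ii).
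\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
Cutting $u$ off in space and mollifying in $(t,x)$ gives the approximation in Definition~\ref{def:rich} by smooth compactly supported fields. Each of these is a uniform limit of its piecewise affine interpolants. Such interpolants are ReLU networks \citep[Theorem~2.1]{arora2018}.

Let $u^j$ approximate $u$ as in Definition~\ref{def:rich}. Splitting the integral at $|x|=L$ shows that $F(u^j)\to F(u)$. Let $X^j$ and $X$ be the corresponding samplers, with the same initial state and noise. We use Gr\"onwall's inequality with the Lipschitz constant of $u$, and then Lemma~\ref{lem:basic}(i), to get
\[
\E|X_1^j-X_1|\le C\int_s^1\E|(u^j_t-u_t)(X^j_t)|\dd t\le C\int_0^1\sup_{|x|\le L}|u^j_t(x)-u_t(x)|\dd t+\frac CL .
\]
This is uniform in $s$, so $P^{u^j}\to P^u$ and $Q^{u^j}\to Q^u$. The moment bounds give $J(u^j)\to J(u)$. By a diagonal argument, every rich class has the same infimum and the same limit laws as $\U$.
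\end{proof}

From now on we take $\V=\U$ whenever a rich class is meant.

\subsection{Proofs of Section~\ref{sec:cost}}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Write $F_{[s,s']}$ for the part of $F(u)$ that comes from times in $[s,s']$. Since $\tau>0$, the function $\eps$ is positive on $(0,1]$. For $0<s<s'\le1$, consider the samplers on $[s,s']$ driven by $v$ and by $u$, both started from $\mu_s$. Their drifts have linear growth, so Girsanov's theorem applies \citep[Section~3.5]{karatzas1991}. The divergence of the first path law from the second is
\[
\int_s^{s'}\frac{\mu_t(|b^u_t-b^v_t|^2)}{4\eps_t}\dd t
=\int_s^{s'}\frac{w(t)}{\tau_t}\mu_t(|u_t-v_t|^2)\dd t\le\frac{F_{[s,s']}}{\tau}.
\]
Continue both paths from time $s'$ with the field $u$. This gives $\tau\KL(Q^u_{s'}\|Q^u_s)\le F_{[s,s']}$, where $Q_1^u=\mu$. By Lemma~\ref{lem:basic}(ii), the bound extends to $s=0$. Hence, for every $s\in[0,1)$,
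\[
F(u)=F_{[s,1]}+F_{[0,s]}\ge\tau\big(\KL(\mu\|Q_s^u)+\KL(Q^u_s\|P^u)\big).
\]
Integrate with respect to $\pi$ and use convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:divert}]
There are smooth $g_m\to g$ pointwise such that $g/2\le g_m\le1$ and $1-g_m$ has compact support. By dominated convergence and a diagonal argument, we may assume that $g$ itself is smooth and that $1-g$ has compact support. Fix an open ball $B$, centred at the origin, that contains the supports of $1-g$ and $\kappa$.

\emph{Step 1: the field.} The construction has three parameters. The first is a time $t_0<1$ so close to $1$ that $\eps\ge\eps_1/2$ on $[t_0,1]$. We put $t_1=(1+t_0)/2$.

The second is a finite sum $\Lambda=\sum_im_i\delta_{(z_i,y_i)}$, with $m_i>0$ and $z_i,y_i\in B$, such that
\begin{equation}\label{eq:nocollision}
(1-\theta)z_i+\theta y_i\ne(1-\theta)z_l+\theta y_l\qquad\text{for all }i\ne l,\ \theta\in[0,1].
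\end{equation}
Condition \eqref{eq:nocollision} holds if $z_i-z_l$ and $y_i-y_l$ are linearly independent for $i\neq l$. This can be arranged by an arbitrarily small perturbation. Such sums can therefore approximate the measure $(1-g(z))\dd z\otimes\kappa(\mathrm dy)$ weakly.

The third parameter is a radius $a>0$, and we put $\delta=a^{5/2}$. We take the limits in the order
\begin{equation}\label{eq:order}
a\downarrow0,\qquad\text{then}\quad\Lambda\to(1-g)\dd z\otimes\kappa,\qquad\text{then}\quad t_0\uparrow1 .
\end{equation}

Let $\zeta_a$ be a smooth probability density supported in $B(0,a)$. Let $N^{t,t'}$ be the centred Gaussian density with covariance $2\int_t^{t'}\eps$ times the identity. Define
\[
G=g+\sum_im_i\zeta_a(\cdot-z_i),\qquad H_t=G*N^{t,t_1}\quad(t_0\le t<t_1),\qquad H_{t_1}=G.
\]
For small $a$ we have $G=1$ outside $B$. Also $H_t\ge\inf g>0$, and $\partial_tH+\eps\Delta H=0$. Let $\chi$ be Lipschitz with values in $[0,1]$, equal to $1$ on $B(0,2)$ and to $0$ outside $B(0,3)$. Put $x_i(t)=z_i+(t-t_1)(y_i-z_i)/\delta$, and define the drift
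\begin{equation}\label{eq:drift}
b_t(x)=\begin{cases}
2\eps_t\nabla\log H_t(x),&t_0\le t<t_1,\\[2pt]
\delta^{-1}\sum_i(y_i-z_i)\,\chi\big((x-x_i(t))/a\big),&t_1\le t<t_1+\delta,\\[2pt]
0,&t_1+\delta\le t\le1 .
\end{cases}
\end{equation}
For small $a$, the terms of the sum have disjoint supports inside $B$, by \eqref{eq:nocollision}. Let $\widetilde u_t=u_t$ for $t<t_0$, and let $\widetilde u_t(x)=(b_t(x)+\eps_tx/\sigma_t)/c_t$ for $t\ge t_0$. Then $\widetilde u\in\U$, and its sampler has drift $b$ on $[t_0,1]$.

In the first two limits of \eqref{eq:order}, the signed measure $(G-1)\dd z$ has bounded total variation and tends weakly to zero. Hence $H_{t_0}\to1$ boundedly and pointwise.

\emph{Step 2: the loss.} Times before $t_0$ contribute at most $F(u)$. On $[t_0,1]$ we have
\[
w|\widetilde u-v|^2=\tau_t\,\frac{|b-b^v|^2}{4\eps_t}.
\]
The sampler driven by $v$ has marginals $\mu_t$. By It\^o's formula and the equation for $H$,
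\[
\frac{\mathrm d}{\mathrm dt}\mu_t(\log H_t)=\mu_t\big(b^v_t\cdot\nabla\log H_t-\eps_t|\nabla\log H_t|^2\big).
\]
Expanding the square therefore gives
\[
\int_{t_0}^{t_1}\frac{\mu_t(|b_t-b^v_t|^2)}{4\eps_t}\dd t
=\mu_{t_0}(\log H_{t_0})-\mu_{t_1}(\log G)+\int_{t_0}^{t_1}\frac{\mu_t(|b_t^v|^2)}{4\eps_t}\dd t .
\]
The first term on the right vanishes in the first two limits. The second is at most $\mu_{t_1}(-\log g)$, because $G\ge g$. The third is $O(1-t_0)$.

The densities $p_t$ are uniformly bounded. So the interval $[t_1,1]$ contributes at most $C(1-t_0)+C_\Lambda a^d/\delta$ to the loss, and $a^d/\delta\to0$ because $d\ge3$. Since $\tau_t\to\tau$ as $t\uparrow1$, the iterated upper limit of $F(\widetilde u)$ is at most $F(u)+\tau\mu(-\log g)$.

\emph{Step 3: the end point.} On $[t_0,t_1]$ the sampler is a Doob transform of a time-changed Brownian motion. Given $X_t=x$ for some $t\in[t_0,t_1)$, the state $X_{t_1}$ has density
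\begin{equation}\label{eq:doob}
z\mapsto N^{t,t_1}(z-x)\,G(z)/H_t(x).
\end{equation}
The noise accumulated during $[t_1,t_1+\delta]$ has order $a^{5/4}$. Its supremum is thus at most $a$ with probability tending to one. On this event, a path with $|X_{t_1}-z_i|\le a$ stays within $2a$ of $x_i(t)$, where the drift equals $x_i'(t)$. It arrives within $2a$ of $y_i$. On the same event, a path that starts at a fixed point outside the segments $[z_i,y_i]$ meets no drift when $a$ is small. The segments form a Lebesgue null set.

Now split \eqref{eq:doob} at $t=t_0$ according to the terms of $G$. In the first two limits, the law of $X_{t_1+\delta}$ given $X_{t_0}=x$ tends to
\[
N^{t_0,t_1}(z-x)g(z)\dd z+\big(N^{t_0,t_1}*(1-g)\big)(x)\,\kappa=K(\delta_x*N^{t_0,t_1}).
\]
For $s\le t_0$, let $\rho_{s,t_0}$ be the law at time $t_0$ of the sampler driven by $u$ from $X_s\sim\mu_s$. We conclude that, in the first two limits,
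\[
Q_s^{\widetilde u}\to\big(K(\rho_{s,t_0}*N^{t_0,t_1})\big)*N^{t_1,1}.
\]
The map $K$ is weakly continuous, so the right side tends to $KQ^u_s$ as $t_0\uparrow1$.

\emph{Step 4: moments.} We claim that each moment of $Q_s^{\widetilde u}$ is bounded uniformly in $s\in[0,1)$ and in the parameters. Suppose $s<t_1$ and put $t=s\vee t_0$. The moments of $X_t$ are uniformly bounded, by Lemma~\ref{lem:basic}(i) for $u$. By \eqref{eq:doob}, the law of $X_{t_1}$ outside $B$ is at most $(\inf g)^{-1}\Law(X_t)*N^{t,t_1}$. So the moments of $X_{s\vee t_1}$ are uniformly bounded for all $s$. After $t_1$, the drift vanishes outside $B$. Hence $|X_1|$ is at most the sum of $|X_{s\vee t_1}|$, the radius of $B$ and the oscillation of the noise on $[t_1,1]$. This proves the claim.

It follows that $r$ is uniformly integrable, and that starting times $s>t_0$ contribute at most $C\pi((t_0,1))\to0$ to $J(\widetilde u)$. Step~3 and dominated convergence now give $P^{\widetilde u}\to KP^u$ and $J(\widetilde u)\to(KQ^u)(r)$. A diagonal choice of the parameters completes the proof.
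\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
If $\eps_1>0$, apply Theorem~\ref{thm:divert} with $u=v$ and constant $g$, and let $g\downarrow0$.

Otherwise, take $t_0$ so close to $1$ that $\eps=0$ on $[t_0,1]$, and put $t_1=(1+t_0)/2$. Let $B$ be an open ball that contains the support of $\kappa$. Given $\varrho>0$, Vitali's covering theorem provides finitely many disjoint closed balls $B_i\subset B$, with centres $z_i$ and radii at most $\varrho$, such that $\mu_{t_0}(B\setminus\bigcup_iB_i)\le\varrho$. Their masses tend to zero uniformly as $\varrho\downarrow0$. We can therefore choose points $y_i\in B$ satisfying \eqref{eq:nocollision} such that $\sum_i\mu_{t_0}(B_i)\delta_{y_i}\to\mu_{t_0}(B)\kappa$.

Let $\chi_i$ be Lipschitz functions with values in $[0,1]$, equal to $1$ on $B_i$, with disjoint supports in $B$. Use the field $v$ before $t_0$. On $[t_0,t_1)$ use
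\[
-\frac{\varrho}{t_1-t_0}\sum_i\chi_i(x)\,\frac{x-z_i}{|x-z_i|\vee a},
\]
which moves $B_i$ into $B(z_i,a)$. From $t_1$ on use \eqref{eq:drift}, which moves $B(z_i,a)$ to $B(y_i,a)$. After $t_0$, points outside $B$ do not move and points in $B$ stay there. The loss is at most
\[
C(1-t_0)+\frac{C\varrho^2}{t_1-t_0}+C_{\varrho,t_0}\,a^{d-5/2}.
\]
For every starting time $s\le t_0$ we have $X_{t_0}\sim\mu_{t_0}$. Let $a\downarrow0$, then $\varrho\downarrow0$, then $t_0\uparrow1$. The loss tends to zero. The generated law and the averaged end-point law both tend to $\mu|_{\R^d\setminus B}+\mu(B)\kappa$, with bounded moments. Letting $B\uparrow\R^d$ proves the first claim.

The second claim follows by taking $\kappa$ on $\M$, since $\LL_\lambda$ is closed.
\end{proof}

\subsection{Proofs of Section~\ref{sec:rich}}

We write $h=h_\lambda$ and $q=q_\lambda$. Note that $\alpha q=0$, and hence $\mu(\xi h)=1-\alpha$. The function $\log h$ is $\mu$-integrable, because $-\xi\le\log h\le h$. Put
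\[
\Psi(Q)=\KL(\mu\|Q)+Q(\xi),\qquad\Psi_*=\mu(-\log h+\xi h),\qquad\phi(y)=y-1-\log y .
\]
Let $Q=f\mu+Q^\perp$ be the Lebesgue decomposition of a probability measure on $\R^d\cup\{\infty\}$. Since $\KL(\mu\|Q)=\mu(-\log f)$, we have
\begin{equation}\label{eq:static}
\Psi(Q)-\Psi_*=\mu\big(\phi(f/h)\big)+Q^\perp(\alpha+\xi).
\end{equation}
Both terms on the right are nonnegative. If $q>0$, then $\alpha=0$ and $\mu(\Mb)=0$. Thus $\min\Psi=\Psi_*$, and the set of minimisers is $\Sol_\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\tau M$ for the infimum of \eqref{eq:objective}, and put $e=e_\lambda$ and $\gamma=e\wedge\vartheta$. Let $(u^j)$ be a minimising sequence with $P^{u^j}\to P$. Passing to a subsequence, we may assume that $Q^{u^j}\to Q=f\mu+Q^\perp$. Fix $y\in\M$.

\emph{Step 1: $M\le\Psi_*+\gamma$.} Theorem~\ref{thm:divert} with $u=v$ and $\kappa=\delta_y$ gives
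\begin{equation}\label{eq:upper}
M\le\mu(-\log g+\xi g)
\end{equation}
for every $g$ allowed there. The choice $g=h\wedge1$ yields $M\le\Psi_*+\mu((\log h)_+)\le\Psi_*+e$.

Next suppose $\vartheta<\infty$, and take the constant $g=\bar h$, where $\bar h=\mu(h)$. Jensen's inequality and $\alpha\bar h=\alpha$ give
\[
M-\Psi_*\le\bar h\,\mu(1/h)-1
=\frac12\iint\frac{(\xi(x)-\xi(x'))^2}{(\alpha+\xi(x))(\alpha+\xi(x'))}\dd\mu(x)\dd\mu(x')\le\vartheta .
\]
In the last step we replaced $\alpha$ by $0$. By the Cauchy--Schwarz inequality,
\[
\mu(|h/\bar h-1|)^2\le\mu\big((h/\bar h-1)^2\,\bar h/h\big)=\bar h\,\mu(1/h)-1\le\vartheta .
\]
Since $\bar h\le1$, this also gives
\begin{equation}\label{eq:flat}
e\le\mu\big((h-\bar h)_+\big)=\tfrac12\mu(|h-\bar h|)\le\tfrac12\sqrt\vartheta .
\end{equation}

\emph{Step 2: stability.} Proposition~\ref{prop:entropy} and lower semicontinuity give $\Psi(Q)+\KL(Q\|P)\le M$. Put $D_1=\mu(\phi(f/h))$ and $D_2=\KL(Q\|P)$. By \eqref{eq:static} and Step~1,
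\begin{equation}\label{eq:stability}
D_1+D_2\le\gamma\le1 .
\end{equation}

\emph{Step 3: proof of (b).} Let $\varphi\ge0$ be continuous with compact support in $\R^d$, and let $\beta>0$. Apply Theorem~\ref{thm:divert} to $u^j$, with $g=\exp(-\beta\varphi)$ and $\kappa=\delta_y$. It gives
\[
\tau M\le F(u^j)+\lambda J(u^j)+\tau\beta\mu(\varphi)-\tau\,Q^{u^j}\big(\xi(1-g)\big).
\]
Let $j\to\infty$, divide by $\beta$ and let $\beta\downarrow0$. We obtain $Q(\xi\varphi)\le\mu(\varphi)$. Hence
\begin{equation}\label{eq:obstacle}
Q\le\xi^{-1}\mu\qquad\text{on }\R^d\setminus\M .
\end{equation}
For $\lambda>\lambda_c$ it follows that $Q(\Mb)\ge1-\mu(1/\xi)=q>0$. Since $D_2<\infty$, we have $Q\ll P$, and so $P(\Mb)>0$. If $\pi=\delta_0$, then $P=Q$.

\emph{Step 4: proof of (a).} If $q=0$, let $\kappa$ be arbitrary. If $q>0$, let $\kappa=Q(\cdot\mid\Mb)$, so that $q\kappa\le Q|_{\Mb}$ by Step~3. In both cases $S=h\mu+q\kappa$ satisfies $\TV(Q,S)=\mu((h-f)_+)$. We have
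\[
(h-f)_+\le(1-f/h)_++(h-1)_+,\qquad\phi(y)\ge\tfrac12(1-y)_+^2 .
\]
Hence $\TV(Q,S)\le\sqrt{2D_1}+e$. Pinsker's inequality and \eqref{eq:stability} now give
\[
\TV(P,S)\le\sqrt{D_2/2}+\sqrt{2D_1}+e\le\sqrt{5\gamma/2}+e .
\]
By \eqref{eq:flat} and $e\le1$ we have $e\le\sqrt\gamma$, which proves the first bound. For the second, use \eqref{eq:flat} to bound both $e$ and $\TV(S,\bar h\mu+q\kappa)$ by $\frac12\sqrt\vartheta$.

\emph{Step 5: proof of (c).} Since $\LL_\lambda$ is closed, we may assume that $\kappa'$ has compact support. Fix a metric on the compactification and $\beta\in(0,1)$, and put
\[
g_m=\min\{1,\ \beta+m\dist(\cdot,\Mb)\}.
\]
Apply Theorem~\ref{thm:divert} to $u^j$ with $g_m$ and $\kappa'$. The penalty does not increase in the limit, because $\kappa'(r)=0$. The function $g_m$ is continuous on the compactification. Letting $j\to\infty$, we thus obtain fields whose generated laws tend to $g_mP+P(1-g_m)\kappa'$. The upper limit of their objective is at most $\tau M+\tau\mu(-\log g_m)$.

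As $m\to\infty$, the last term vanishes, because $\Mb$ is closed and $\mu(\Mb)=0$. Hence
\[
P|_{\R^d\setminus\M}+\beta P|_{\Mb}+(1-\beta)P(\Mb)\kappa'\in\LL_\lambda .
\]
Now let $\beta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
In (i), the law of $r$ under $\mu$ is that of $\sigma^2\|AZ\|^2$. This variable is comparable to a $\chi^2$ variable with $k$ degrees of freedom, whose inverse is integrable exactly when $k\ge3$. Let $a_1\ge\dots\ge a_k$ be the nonzero eigenvalues of $A^*A$. By concavity, $\log(1+2a_lt)\ge(a_l/a_1)\log(1+2a_1t)$. Therefore
\[
\E\|AZ\|^{-2}=\int_0^\infty\prod_l(1+2a_lt)^{-1/2}\dd t\le\int_0^\infty(1+2a_1t)^{-k_{\mathrm s}/2}\dd t=\frac1{a_1(k_{\mathrm s}-2)} .
\]
Multiplying by $\E\|AZ\|^2=a_1k_{\mathrm s}$ gives the bound on $\vartheta$.

In (ii), the set $\M$ is compact. Near each of its points, three components of $R$ are part of a $C^1$ coordinate system. The function $(x_1^2+x_2^2+x_3^2)^{-1}$ is locally integrable. Hence $1/r$ is Lebesgue integrable on a neighbourhood of $\M$, and it is bounded outside that neighbourhood. It remains to use $p\le(2\pi\sigma^2)^{-d/2}$.
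\end{proof}

Theorems~\ref{thm:exact} and~\ref{thm:collapse} both use the next lemma.

\begin{lemma}\label{lem:recovery}
As $\vs\downarrow0$, the infimum of $\Psi(\rho*N_\vs)$ over probability measures $\rho$ on $B(0,1/\vs)$ tends to $\Psi_*$.
\end{lemma}

\begin{proof}
The lower bound is \eqref{eq:static}. For the upper bound, fix $L\ge1$ and $y\in\M$. Put $h_L=h\wedge L$ and $S=h_L\mu+(1-\mu(h_L))\delta_y$. Let $\rho$ be $S$ conditioned on $B(0,1/\vs)$, and let $m$ be the density of $\rho*N_\vs$. The function $h_Lp$ is continuous and is at least $\exp(-C(1+|x|^2))$. In particular, $\liminf_{\vs\downarrow0}m\ge h_Lp$ pointwise.

We bound $m(x)$ from below. If $|x|+1\le1/\vs$, use the part of $\rho$ in $B(x,1)$. Otherwise, use the part in $B(0,1)$ together with $1/\vs<|x|+1$. In both cases $-\log m(x)\le C(1+|x|)^4$, uniformly in $\vs$. Fatou's lemma gives
\[
\limsup_{\vs\downarrow0}\KL(\mu\|\rho*N_\vs)\le\mu(-\log h_L).
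\]
Since $S$ has moments of all orders, $(\rho*N_\vs)(\xi)\to\mu(\xi h_L)$. Now let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We use Proposition~\ref{prop:mixture}, whose proof below does not depend on this theorem. Together with Lemma~\ref{lem:recovery}, it shows that the infimum of \eqref{eq:objective} is at most $\tau\Psi_*$. By Proposition~\ref{prop:entropy}, every limit law $P$ then satisfies $\Psi(P)\le\Psi_*$, so $P\in\Sol_\lambda$. The set $\LL_\lambda$ is nonempty. This settles the case $\lambda\le\lambda_c$, and for $\lambda>\lambda_c$ the converse follows from Theorem~\ref{thm:main}(c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
Let $Z'$ be the component of $Z$ in $\ker(A)^\perp$. The projection of $Y_I+\sigma Z$ onto $\M$ is independent of $Z'$, and $\xi$ and $h$ are functions of $Z'$ alone. So $\mu$ and $h\mu$ have the same projection onto $\M$. For affine $\M$, the quantity $W_2^2(P,\nu)$ is the mean squared distance to $\M$ under $P$, plus the squared $W_2$ distance from the projected law to $\nu$ \citep[Proposition~3.3]{kunkel2026}. Hence
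\[
\Risk_n(0)-\Risk_n(\lambda)=\sigma^2\big(k-\E[|Z'|^2h]\big).
\]
If $\lambda<\lambda_c$, then $\alpha>0$ and $h$ is smooth with bounded derivatives. Since $\xi$ is a quadratic form in $Z'$, Gaussian integration by parts gives
\[
k-\E[|Z'|^2h]=-\E[Z'\cdot\nabla_{Z'}h]=2\E[\xi h^2].
\]
This lies in $(0,2)$, because $0<\xi h<1$ almost surely and $\E h=1$.

If $\lambda=\lambda_c$, then $k\ge3$ and $h$ is homogeneous of degree $-2$ in $Z'$. The length and the direction of $Z'$ are independent. Therefore $1=\E h=\E[|Z'|^2h]\,\E|Z'|^{-2}$, and so $\E[|Z'|^2h]=k-2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Here $\xi=\ell r$ does not depend on $\eps$. The value $g_*=\min\{1,1/\xi\}$ is the unique minimiser of $g\mapsto-\log g+\xi g$ on $(0,1]$. Let $P_\eps\to P$ along a sequence. By \eqref{eq:upper}, we can choose fields $u^\eps$ with $P^{u^\eps}\to P$ and
\[
\limsup_{\eps\downarrow0}\ \tau^{-1}\big(F(u^\eps)+\lambda J(u^\eps)\big)\le\mu(-\log g_*+\xi g_*).
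\]
Let $\Phi_s$ be the deterministic flow of $v$ from time $s$ to time $1$. It maps $\mu_s$ to $\mu$. Let $\Gamma^u$ be the law of $(\Phi_s(X_s),X_1)$ for the sampler driven by $u$, averaged over $s\sim\pi$. The proof of Proposition~\ref{prop:entropy} applies to this function of the path, and gives
\[
F(u)\ge\tau\big(\KL(\Gamma^v\|\Gamma^u)+\KL(Q^u\|P^u)\big).
\]
For $u=v$, Gr\"onwall's inequality gives $\E|X_1-\Phi_s(X_s)|^2=O(\eps)$, uniformly in $s$. Thus $\Gamma^v$ tends to the law $\Gamma_0$ of $(X,X)$ with $X\sim\mu$.

Along a subsequence, $\Gamma^{u^\eps}$ tends to some $\Gamma$, with first marginal $\mu$ and second marginal $Q$. The restriction of $\Gamma$ to the diagonal is the image of a measure $g\mu$, with $g\le1$ and $g\mu\le Q$. Moreover $\KL(\Gamma_0\|\Gamma)=\mu(-\log g)$. By lower semicontinuity,
\[
\mu(-\log g+\xi g)+(Q-g\mu)(\xi)+\KL(Q\|P)\le\mu(-\log g_*+\xi g_*).
\]
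Hence $g=g_*$ almost everywhere, the measure $Q-g_*\mu$ is carried by $\Mb$, and $P=Q$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:mixture}}

\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
Let $m_t$ be the density of $t\Theta+\vs_tZ$ and write $u=u^\rho$. Conditional expectations below are given $t\Theta+\vs_tZ=x$. We have
\[
u_t(x)=\frac{\vs_t'}{\vs_t}x+\Big(1-\frac{t\vs_t'}{\vs_t}\Big)\E[\Theta\mid x].
\]
The conditional mean is bounded, and so is its Jacobian $t\vs_t^{-2}\operatorname{Cov}(\Theta\mid x)$. Hence $u\in\U$. The continuity equation $\partial_tm+\dv(mu)=0$ holds by the definition of $u$. Since $\E[Z\mid x]=-\vs_t\nabla\log m_t(x)$,
\[
tu_t(x)-x=(\vs_t^2-t\vs_t\vs_t')\nabla\log m_t(x)=(\sigma_t^2-t\sigma_t\sigma_t')\nabla\log m_t(x)=\sigma_t\nabla\log m_t(x).
\]
Lemma~\ref{lem:basic}(iii) now gives $P^u=\rho*N_\vs$. Comparing with \eqref{eq:score}, we get $t(v_t-u_t)=\sigma_t\nabla\log(p_t/m_t)$. The two continuity equations yield
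\[
\frac{\mathrm d}{\mathrm dt}\KL(p_t\|m_t)=\mu_t\Big((v_t-u_t)\cdot\nabla\log\frac{p_t}{m_t}\Big)=\frac t{\sigma_t}\mu_t(|u_t-v_t|^2).
\]
Differentiation and integration by parts are justified, because every integrand is $p_t$ times a function of polynomial growth. Integrating from $m_0=p_0$ gives the formula for $F$.

The objective thus equals $\tau_*\Psi(\rho*N_\vs)$. By dominated convergence, it is continuous on the compact set of probability measures on $B(0,1/\vs)$. It is strictly convex, because $\rho\mapsto\rho*N_\vs$ is injective. So it has a unique minimiser.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Let $\rho=\rho_\vs$ be the minimiser, and let $P$ be a limit point of $\rho_\vs*N_\vs$. Then $\rho_\vs\to P$ along the same sequence. Lemma~\ref{lem:recovery} gives $\Psi(P)\le\Psi_*$, so $P=h\mu+q\kappa\in\Sol_\lambda$. We may assume $q>0$. Then $\mu(1/\xi)<\infty$ and $\mu(\M)=0$.

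Suppose that $\liminf_{|x|\to\infty}r(x)>0$. Then $\xi$ remains lower semicontinuous if we give it a small value $c>0$ at $\infty$. The argument above then gives $\Psi(P)+cP(\{\infty\})\le\Psi_*$, so $P(\{\infty\})=0$.

It remains to prove that every $y\in\M\setminus\M_*$ has a neighbourhood $U$ with $P(U\cap\M)=0$. Countably many such sets cover $\M\setminus\M_*$.

\emph{Step 1: optimality.} Let $m$ be the density of $\rho*N_\vs$. Put $\psi=p/m$, write $T\varphi=\varphi*N_\vs$, and let
\[
V=T\xi+1-\rho(T\xi).
\]
For $\theta\in B(0,1/\vs)$, the derivative of $\Psi(\rho*N_\vs)$ in the direction $\delta_\theta-\rho$ is $V(\theta)-T\psi(\theta)$. We may differentiate under the integral because $N_\vs(x-\theta)/m(x)$ grows at most exponentially in $|x|$. The derivative is nonnegative, and $\rho(T\psi)=1=\rho(V)$. Hence
\begin{equation}\label{eq:kkt}
0\le T\psi\le V\quad\text{on }B(0,1/\vs),\qquad T\psi=V\quad\rho\text{-almost everywhere}.
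\end{equation}

\emph{Step 2: a lower bound on $V$ near $y$.} Taylor's formula and the polynomial growth of $\xi$ give
\begin{equation}\label{eq:taylor}
T\xi=\xi+\tfrac12\vs^2\Delta\xi+o(\vs^2)
\end{equation}
uniformly on compact sets. On $\M$ we have $\frac12\Delta r=\|\nabla R\|_{\mathrm{HS}}^2$. So there is $y'\in\M$ with $\Delta\xi(y')<\Delta\xi(y)$. For small $\vs$, \eqref{eq:kkt} gives $V(y')\ge0$. Hence there are a bounded open neighbourhood $U$ of $y$ and $c>0$ such that, for small $\vs$,
\begin{equation}\label{eq:gap}
V(\theta)\ge T\xi(\theta)-T\xi(y')\ge\xi(\theta)+c\vs^2,\qquad\theta\in U .
\end{equation}

\emph{Step 3: localisation.} Let $\mathbf e$ run over the $2d$ signed coordinate vectors. We have $N_\vs(z-\vs\mathbf e)=N_\vs(z)\exp(z\cdot\mathbf e/\vs-1/2)$. If $|z|>L\vs$, then $z\cdot\mathbf e\ge L\vs/\sqrt d$ for some $\mathbf e$. Therefore, with $\eta_L=\exp(1/2-L/\sqrt d)$,
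\[
\int_{|x-\theta|>L\vs}N_\vs(x-\theta)\psi(x)\dd x\le\eta_L\sum_{\mathbf e}T\psi(\theta+\vs\mathbf e)\le\eta_L\sum_{\mathbf e}V(\theta+\vs\mathbf e)
\]
for $\theta\in U$ and small $\vs$. By \eqref{eq:taylor} and the symmetry of the sum, the last sum is at most $2dV(\theta)+C\vs^2$. By \eqref{eq:gap}, this is at most $CV(\theta)$. Fix $L$, independent of $\vs$, with $C\eta_L\le1/2$. The equality in \eqref{eq:kkt} then gives
\[
\int_{|x-\theta|\le L\vs}N_\vs(x-\theta)\psi(x)\dd x\ge\tfrac12V(\theta)\qquad\text{for $\rho$-almost every }\theta\in U .
\]
The map $R$ is locally Lipschitz. So in this integral $\xi(x)\le2\xi(\theta)+C\vs^2\le CV(\theta)$, again by \eqref{eq:gap}. Consequently,
\begin{equation}\label{eq:local}
1\le C\int_{|x-\theta|\le L\vs}N_\vs(x-\theta)\frac{\psi(x)}{\xi(x)}\dd x\qquad\text{for $\rho$-almost every }\theta\in U .
\end{equation}

\emph{Step 4: conclusion.} For $\beta>0$, integrate \eqref{eq:local} with respect to $\rho$ over the open set $O=U\cap\{\xi<\beta\}$. For small $\vs$, all points $x$ involved satisfy $\xi(x)<2\beta$. Since $m\psi=p$, we obtain
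\[
P(U\cap\M)\le P(O)\le\liminf\rho_\vs(O)\le C\int_{\{\xi<2\beta\}}\frac{\dd\mu}{\xi},
\]
where the lower limit is along the chosen sequence and $C$ does not depend on $\beta$. The right side tends to zero as $\beta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
By Proposition~\ref{prop:threshold}(ii), there is $\bar\lambda$ with $\lambda_c\le\bar\lambda/2$ for all samples. For $\lambda\ge\bar\lambda$, the limit $P$ in Theorem~\ref{thm:collapse} has an atom of mass at least $1/2$. Since $\nu$ has no atoms, there is $\varrho>0$ such that every ball of radius $\varrho$ has $\nu$-mass at most $1/4$. Every coupling of $P$ and $\nu$ must therefore move mass at least $1/4$ by at least $\varrho$. Thus $W_2^2(P,\nu)\ge\varrho^2/4$. The claim follows from the lower semicontinuity of $W_2$ and Fatou's lemma.
\end{proof}

\end{document}
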